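# Penalized Sample Average Approximation of Bounded Lipschitz Convex-Concave Fractional Programs: The Best Dimension-Free Exponent Is 2/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey, Kim and Mehrotra proved that, for a fixed stochastic convex or concave fractional program, the optimal value of the sample average approximation (SAA) with $K$ scenarios converges at the rate $K^{-1/2}$. We ask how much of this rate can be guaranteed for solutions, uniformly in the dimension. We assume that the feasible set lies in the Euclidean unit ball, and that numerators and denominators are 1-Lipschitz with values in $[1,3]$. For constant denominators, a quadratic penalty is known to give an expected optimality gap of $O(K^{-1/2})$.

We show that for ratios no penalty achieves this. Take $K$ large and any deterministic, sample-independent penalty on the unit ball of dimension at least $K^{23}$. Then there is an instance on which, with probability at least $0.9$, every global minimizer of the penalized SAA has gap $\Omega(K^{-2/5}(\log K)^{-1/5})$. Conversely, a quadratic penalty gives an expected gap of $O(K^{-2/5}(\log K)^{4/5})$ in every dimension. The loss is due to the method: the SAA optimal value has expected error $O(K^{-1/2}\log K)$, and a different, computationally expensive estimator finds solutions at that rate.

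*Keywords:* Fractional programming, Sample average approximation, Regularization, Sample complexity, Lower bounds

## 1. Introduction

The subject of this paper is the stochastic fractional program

$$\phi^*:=\min_{x\in\mathcal X}\ \bar h(x),\qquad \bar h(x):=\mathbb E[h(x,\omega)], \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex. In the *convex model*, $h=f/g$ with $f$ convex and $g$ concave. In the *concave model*, $h=-f/g$ with $f$ concave and $g$ convex. Both functions are positive. Given independent scenarios $\omega_1,\dots,\omega_K$, the SAA minimizes $h_K(x):=K^{-1}\sum_k h(x,\omega_k)$. We denote its optimal value by $\hat\phi_K$.

Dey et al. (2024) solve the SAA of both models globally by branch and bound. They also prove, in their Theorem 3.3, that $\sqrt K(\hat\phi_K-\phi^*)$ converges in distribution. That theorem concerns one fixed program as $K\to\infty$. It does not say how many scenarios make the *gap* $\bar h(\hat x)-\phi^*$ of a computed solution $\hat x$ small. This number matters, because their iteration bound is exponential in $K$.

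Plain SAA solutions have no dimension-free guarantee, even for constant denominators (Feldman, 2016). The usual remedy is to solve

$$\min_{x\in\mathcal X}\ h_K(x)+R(x). \tag{2}$$

By a *penalty* we mean any proper lower semicontinuous function $R:\mathcal X\to\mathbb R\cup\{+\infty\}$. It may be nonconvex and may depend on $K$ and $\mathcal X$. It does not depend on the distribution or the sample. We find the best dimension-free exponent that (2) can achieve.

### 1.1. Motivating Examples

Under assumptions (A1)–(A3) of Section 3, two special cases suggest that the exponent should be $1/2$.

*Constant denominators.* Here (1) is a convex program. The penalty $K^{-1/2}\|x\|^2$ gives an expected gap of $O(K^{-1/2})$ in every dimension (Shalev-Shwartz et al., 2009).

*Affine ratios.* These are the programs of Kim & Mehrotra (2021). The loss is a Lipschitz function of two affine forms. The contraction inequality of Maurer (2016) therefore gives $\mathbb E\sup_x|h_K(x)-\bar h(x)|=O(K^{-1/2})$, and no penalty is needed.

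The equitable resource allocation model of Dey et al. (2024) belongs to neither case, since it divides a nonsmooth convex function by a linear one. We show that this combination is enough to change the worst-case exponent.

### 1.2. Contributions

All results hold for both models. They assume that $\mathcal X$ lies in the unit ball and that $f,g$ are 1-Lipschitz with values in $[1,3]$. Minimizers of (2) are always exact and global.

1. **A lower bound for every penalty** (Theorem 4.1). For large $K$ and the unit ball of dimension $n\ge K^{23}$, every penalty incurs a gap of order at least $K^{-2/5}(\log K)^{-1/5}$ on some instance with affine denominators. For the penalties $\lambda\|x\|^2$, a single instance of dimension at most $K^3$ works for all $\lambda\ge0$ at once (Corollary 4.1). Choosing $\lambda$ from the data therefore does not help.
2. **A matching upper bound** (Theorem 5.1). A quadratic penalty has expected gap $O(K^{-2/5}(\log K)^{4/5})$ in every dimension. The two bounds differ by one factor of $\log K$.
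3. **A separation** (Theorem 6.1). In every dimension, $\hat\phi_K$ has expected error $O(K^{-1/2}\log K)$. An estimator not of the form (2) has expected gap of the same order.

Thus, up to logarithms, a dimension-free gap of $\epsilon$ takes $\epsilon^{-5/2}$ scenarios with the best penalty, although $\epsilon^{-2}$ scenarios carry enough information.

The exponent has the following informal explanation. Under the penalty $\lambda\|x\|^2$, one scenario moves the solution of a convex program by at most about $1/(\lambda K)$. Ratios can cancel the curvature of the penalty in about $1/\lambda$ directions. These are too few to store the sample. They can, however, store a checksum that distinguishes samples differing in up to about $1/\lambda$ scenarios. This amplifies the effect of one scenario by $\lambda^{-1/2}$. Balancing $\lambda^{-3/2}/K$ against the bias $\lambda$ gives $K^{-2/5}$.

## 2. Literature Review

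### 2.1. Upper Bounds for SAA

The limit theorem of Dey et al. (2024) rests on Shapiro (1991). For general Lipschitz losses, covering arguments give finite-sample errors of order $\sqrt{n/K}$, up to logarithms. For convex losses, Carmon et al. (2023) improve the gap of plain SAA to $n/K+K^{-1/2}$, again up to logarithms. Guigues et al. (2017) give dimension-free bounds for the optimal value of convex programs.

The dimension-free guarantees for penalized SAA of Shalev-Shwartz et al. (2009) and Liu & Tong (2024) use strong convexity of (2). Sums of ratios do not have this property. Our upper bound combines four other tools:

- the half-sample framework of Steinke & Zakynthinou (2020);
- chaining of mutual information (Asadi et al., 2018);
- dyadic blocks of scenarios (Bousquet et al., 2020);
- a variant of the measure decompositions of Eldan (2020).

### 2.2. Lower Bounds for SAA

Feldman (2016) showed that plain and $\ell_1$-penalized SAA can need $\Omega(n)$ scenarios for convex losses. We use his maximum of hinge functions indexed by a code. Encoding the sample in the decision vector is an idea from lower bounds for gradient methods (Schliserman et al., 2024; Livni, 2024). Burla and Livni have since obtained convex instances whose unique SAA solution overfits; see the account in Avetisyan et al. (2026). All these instances are convex, so a suitable quadratic penalty solves them at the rate $K^{-1/2}$.

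The closest result for arbitrary penalties is due to Sekhari et al. (2021). They show that every regularizer can fail when the expected loss is convex but the individual losses may be nonconvex. Theorem 5.1 rules out such a complete failure for the ratios considered here, so the question becomes one of rates. To our knowledge, the checksum construction and the exponent $2/5$ are new. Our passage to arbitrary penalties uses the random subspace argument of Milman (1971).

## 3. A General Framework

The following assumptions are in force throughout.

**(A1)** $\mathcal X$ is a nonempty compact convex subset of the Euclidean unit ball $\mathbb B^n$.

**(A2)** The functions $f(\cdot,\omega)$ and $g(\cdot,\omega)$ are 1-Lipschitz on $\mathcal X$, take values in $[1,3]$, and are measurable in $\omega$.

**(A3)** The loss $h$ follows the convex model or the concave model.

Each loss is then 4-Lipschitz and varies by less than $3$. Minimizers and subgradients are selected measurably. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless a base is shown. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

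The upper bounds rely on the fact that, seen from any one point, a ratio is nonconvex in only two directions.

**Lemma 3.1.** *There are absolute constants $C_0,c_0>0$ with the following property. For each scenario and each $z\in\mathcal X$, there are vectors with $\|v\|\le4$ and $\|a\|,\|b\|\le1$ such that, for all $x\in\mathcal X$,*

$$h(x)-h(z)\ \ge\ \langle v,x-z\rangle-C_0\big(\langle a,x-z\rangle^2+\langle b,x-z\rangle^2\big)+c_0\big(h(x)-h(z)\big)^2. \tag{3}$$

*Proof.* See Appendix A. □

## 4. A Lower Bound for Every Penalty

In this section $K$ exceeds a suitable absolute constant. Let $m$ be the smallest even integer with $m\ge K^{2/5}(\log K)^{1/5}$, and put

$$\beta=\frac mK,\qquad d=\frac{m}{64\log K},\qquad s=\beta\sqrt d,\qquad \kappa_1=\frac1{12000\,m}.$$

Then $s\ge1/(8m)$. The quantities $\beta\sqrt K$, $s$ and $\beta/s$ tend to zero as $K\to\infty$.

### 4.1. The Instance

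Scenarios are uniform on $\Omega=[m]\times[K^2]$. The first coordinate of $\omega$ is its *class* $i(\omega)$. Let $\mathcal T$ be the family of $K$-element subsets of $\Omega$, so that $|\mathcal T|\le K^{3K}$.

We twice use the Gilbert–Varshamov bound: $\{\pm1\}^q$ contains at least $e^{q/8}$ vectors that pairwise differ in at least $q/4$ coordinates. It follows from greedy selection and Hoeffding's inequality.

*Checksums.* Apply the bound with $q=m/2$ and append to each vector its negative. This gives at least $e^{m/16}$ vectors in $\{\pm1\}^m$ with zero sum and pairwise distances at least $\sqrt m$.

For a fixed $T\in\mathcal T$, at most $(K|\Omega|)^d\le K^{4d}=e^{m/16}$ sets $T'\in\mathcal T$ satisfy $|T\setminus T'|\le d$, counting $T$ itself. Greedy coloring therefore assigns one of these vectors $e(T)$ to each $T$ so that

$$1\le|T\setminus T'|\le d\quad\Longrightarrow\quad\|e(T)-e(T')\|\ge\sqrt m. \tag{4}$$

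*Labels.* Now apply the bound with $q=\lceil24K\log K\rceil$ and rescale. We obtain vectors $p(T)\in\mathbb R^q$ with

$$\|p(T)\|=s,\qquad\langle p(T),p(T')\rangle\le s^2/2\quad(T\ne T').$$

*Vertices.* The decision vector is
$$x=(x_0,y,z,p)\in\mathbb R\times\mathbb R^\Omega\times\mathbb R^m\times\mathbb R^q=\mathbb R^N,$$
where $N<K^3$. Let $\psi(u)=u/(20+u)$. For $|u|\le3/2$,

$$\tfrac1{24}\le\psi'(u)\le\tfrac1{17},\qquad\psi''(u)\le-\tfrac1{250}. \tag{5}$$

Fix $t\in[1/2,1]$. Define $x_T=(x_0(T),y(T),z(T),p(T))$ by

$$y(T)=\beta\mathbf 1_T,\qquad\psi(z_i(T))=\frac{\beta}{200}\Big(e_i(T)-\frac1K\sum_{\omega\in T}e_{i(\omega)}(T)\Big),$$

with $x_0(T)>0$ chosen so that $\|x_T\|=t$. By construction and (5),

$$|z_i(T)|\le\beta/4,\qquad\sum_{\omega\in T}\psi\big(z_{i(\omega)}(T)\big)=0. \tag{6}$$

The norms of $y(T)$, $z(T)$ and $p(T)$ tend to zero, so $x_0(T)$ exists and is at least $1/4$. Let $P$ be the convex hull of the points $x_T$.

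*Losses.* On $\mathbb B^N$, put

$$u_\omega(x)=z_{i(\omega)}+\beta-y_\omega,$$

$$D_\omega(x)=\max\Big\{0,\ \max_{T\not\ni\omega}\frac{\langle p(T),p\rangle}{s}-\frac s2\Big\}+3\operatorname{dist}(x,P).$$

Then $|u_\omega|\le3/2$. The function $D_\omega$ is convex and 4-Lipschitz, with values in $[0,7]$.

Let $g=(20+u_\omega)/10$. Take $f=(20+2u_\omega+D_\omega)/10$ in the convex model and $f=(20-D_\omega)/10$ in the concave model. Both choices satisfy (A1)–(A3). Up to an additive constant, which we drop, both give

$$h(x,\omega)=\psi(u_\omega(x))+\frac{D_\omega(x)}{20+u_\omega(x)}. \tag{7}$$

**Proposition 4.1.** *With probability at least $0.9$, the sampled scenarios form a set $S\in\mathcal T$ for which:*

*(a) $\bar h(x_S)\ge\min_P\bar h+\kappa_1$.*

*(b) $h_K(x_S)=0$, and for all $x\in\mathbb B^N$,*

$$h_K(x)\ \ge\ \kappa_1\,(t-\|x\|)_++K^{-2}\|x-x_S\|. \tag{8}$$

*Proof.* The probability of a repeated scenario is at most $1/(2m)$. By Chernoff's bound, the probability that some class occurs fewer than $K/(2m)$ times is at most $me^{-K/(8m)}$. Assume that neither event occurs.

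(a) On $P$ we have $|u_\omega|\le5\beta/4$, hence $|\psi(u_\omega)|\le\beta$. The labels give $D_\omega(x_S)=0$ for $\omega\in S$ and $D_\omega(x_S)=s/2$ for $\omega\notin S$. At the midpoint of two distinct points $x_T$, every $D_\omega$ is at most $s/4$. Therefore

$$\bar h(x_S)-\min_P\bar h\ \ge\ \Big(1-\frac K{|\Omega|}\Big)\frac s{42}-\frac s{76}-2\beta\ \ge\ \frac s{100}\ \ge\ \kappa_1 .$$

(b) The equality $h_K(x_S)=0$ follows from (6) and from $D_\omega(x_S)=0$ for $\omega\in S$. Put
$$\Psi(x)=\frac1K\sum_{\omega\in S}\psi(u_\omega(x)).$$

*Step 1: distances between vertices.* We claim that

$$\|x_T-x_{T'}\|^2\le3\|y(T)-y(T')\|^2+3\|z(T)-z(T')\|^2. \tag{9}$$

If $|T\setminus T'|>d$, then $\|p(T)-p(T')\|^2\le4\beta^2d\le2\|y(T)-y(T')\|^2$.

Suppose that $1\le|T\setminus T'|\le d$. The vector $e(T)-e(T')$ has zero sum, so adding a constant vector cannot shorten it. By (4) and (5),

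$$\|z(T)-z(T')\|\ge\tfrac{17}{200}\,\beta\sqrt m\ge2s\ge\|p(T)-p(T')\|.$$

Finally, $\|y(T)\|$ and $\|p(T)\|$ do not depend on $T$. Hence

$$|x_0(T)-x_0(T')|=\frac{\big|\|z(T)\|^2-\|z(T')\|^2\big|}{x_0(T)+x_0(T')}\le\|z(T)-z(T')\|.$$

These bounds give (9).

*Step 2: values at vertices.* By (6),

$$K\Psi(x_T)=\sum_{\omega\in S\setminus T}\psi(u_\omega(x_T))-\sum_{\omega\in T\setminus S}\psi(u_\omega(x_T)).$$

The two sums have equally many terms. The arguments are at least $3\beta/4$ in the first and at most $\beta/4$ in the second. Thus $\Psi(x_T)\ge\beta|S\setminus T|/(48K)$.

*Step 3: points of $P$.* Write $x=\sum_T\theta_Tx_T$, and regard $T$ as random with law $\theta$. Let $\bar d=\mathbb E_\theta|S\setminus T|$. For a vector, let $\operatorname{Var}$ denote the sum of its coordinate variances under $\theta$. The curvature bound in (5) gives

$$\Psi(x)\ge\frac{\beta\bar d}{48K}+\frac1{500K}\sum_{\omega\in S}\operatorname{Var}u_\omega(x_T).$$

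We have $\operatorname{Var}u_\omega\ge\frac12\operatorname{Var}z_{i(\omega)}-\operatorname{Var}y_\omega$, and each class occurs at least $K/(2m)$ times. Hence

$$\Psi(x)\ge\frac{\beta\bar d}{48K}+\frac{\operatorname{Var}z}{2000m}-\frac{\operatorname{Var}y}{500K}.$$

Also $\operatorname{Var}y\le\mathbb E_\theta\|y(T)-y(S)\|^2=2\beta^2\bar d$. Half of the first term is therefore at least $\operatorname{Var}y/(192m)$. Averaging (9) over two independent copies of $T$, we obtain

$$\Psi(x)\ \ge\ \frac{\beta\bar d}{96K}+\frac{\operatorname{Var}y+\operatorname{Var}z}{2000m}\ \ge\ \frac{m\bar d}{96K^2}+\frac{\operatorname{Var}x_T}{6000m}.$$

Now $\operatorname{Var}x_T=t^2-\|x\|^2\ge(t-\|x\|)/2$ and $\|x-x_S\|\le2(1-\theta_S)\le2\bar d$. Since $m\ge192$, $\Psi(x)$ is at least the right side of (8).

*Step 4: points outside $P$.* Let $x'$ be the projection of $x$ onto $P$. The function $\Psi$ is $(\sqrt2/17)$-Lipschitz, so

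$$h_K(x)\ge\Psi(x)+\tfrac3{22}\|x-x'\|\ge\Psi(x')+\tfrac1{20}\|x-x'\|.$$

The right side of (8) is $(1/20)$-Lipschitz, so (8) follows from Step 3. □

**Corollary 4.1.** *For all large $K$, each model has an instance satisfying (A1)–(A3) in dimension at most $K^3$ with the following property. With probability at least $0.9$, simultaneously for all $\lambda\ge0$, every minimizer of $h_K+\lambda\|\cdot\|^2$ has gap at least $cK^{-2/5}(\log K)^{-1/5}$.*

*Proof.* Take $t=1/2$ and the feasible set of pairs $(x,\xi)\in\frac12\mathbb B^N\times[0,\frac12]$. Add $\kappa_1(\frac12-\xi)$ to $D_\omega$. The assumptions still hold. The new loss is
$$h+\alpha\,(1-\psi(u_\omega)),\qquad\alpha=\kappa_1(\tfrac12-\xi)/20.$$

Since $\psi(u_\omega)\le h$, the new sample average is at least $\alpha+h_K(x)/2$. It equals $\alpha$ at $x=x_S$.

If $\lambda\le\kappa_1/2$, then (8) and $t^2-\|x\|^2\le t-\|x\|$ force $x=x_S$ at every minimizer. Comparing with the points of $P\times\{1/2\}$, part (a) shows that the gap is at least $\kappa_1$.

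If $\lambda>\kappa_1/2$, the derivative of the penalized objective in $\xi$ is at least $\kappa_1(\xi-1/18)$. Every minimizer then has $\xi\le1/4$. Raising $\xi$ to $1/2$ lowers the true objective by at least $\kappa_1/88$. □

### 4.2. Arbitrary Penalties

The next lemma says that any penalty in high dimension acts on some subspace almost like a function of the norm.

**Lemma 4.1.** *Let $\kappa_0,\zeta\in(0,1/2]$, let $n\ge CN(\kappa_0\zeta^2)^{-3}$, and let $R$ be a penalty on $\mathbb B^n$. There are numbers $\kappa\in[\kappa_0,2\kappa_0]$, $t\in[0,1]$, $r\in\mathbb R$, and an $N$-dimensional subspace $E$ with orthogonal projection $\Pi$, such that:*

*(a) $R(x)\ge\kappa\|\Pi x\|-r-\zeta$ for all $x\in\mathbb B^n$.*

*(b) For every unit vector $u\in E$, every minimizer $x_u$ of $R(x)-\kappa\langle u,x\rangle$ satisfies $\|\Pi x_u-tu\|\le\zeta$ and $R(x_u)\le\kappa t-r+\zeta$.*

*Proof.* See Appendix A. □

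**Theorem 4.1.** *There are absolute constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$ and $n\ge K^{23}$, and let $R$ be any penalty on $\mathcal X=\mathbb B^n$. Each model has a finitely supported instance, satisfying (A1)–(A3) and having affine denominators, on which with probability at least $0.9$ every minimizer $\hat x$ of (2) satisfies*

$$\bar h(\hat x)-\phi^*\ \ge\ c\,K^{-2/5}(\log K)^{-1/5}.$$

*Proof.* Apply Lemma 4.1 with $\kappa_0=\kappa_1/2$ and $\zeta=K^{-3}$. It requires a dimension of at most $Cm^3K^{21}\le K^{23}$.

Suppose first that $t<1/2$. Fix a unit vector $u\in E$. Use a single scenario with $g=1$ and $f=2\mp\kappa\langle u,x\rangle$, taking the upper sign in the convex model. Up to a constant, the loss is $-\kappa\langle u,x\rangle$. The minimizers of (2) are the points $x_u$, and their gap is
$$\kappa(1-\langle u,x_u\rangle)\ge\kappa/4\ge\kappa_1/8.$$

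Suppose now that $t\ge1/2$. Identify $E$ with $\mathbb R^N$, and evaluate the instance of Section 4.1, for this $t$, at $\Pi x$. On the event of Proposition 4.1, put $u=x_S/t$ and $w=\Pi\hat x$. Comparing $\hat x$ with $x_u$ in (2) and using Lemma 4.1 gives

$$h_K(w)+\kappa\|w\|-r-\zeta\ \le\ h_K(\Pi x_u)+R(x_u)\ \le\ 4\zeta+\kappa t-r+\zeta.$$

Thus $h_K(w)\le\kappa(t-\|w\|)+6\zeta$. Since $\kappa\le\kappa_1$, inequality (8) yields $\|w-x_S\|\le6/K$. By Proposition 4.1(a), the gap is at least $\kappa_1-24/K\ge\kappa_1/2$. □

## 5. Convergence Analysis

We now show that a quadratic penalty attains the exponent $2/5$. The main step, Lemma 5.4, replaces the stability of strongly convex programs. When a block of scenarios is resampled, the solution stays close to a point that carries little information about that block.

### 5.1. Two Information Inequalities

We write $I(\cdot\,;\cdot)$ for mutual information. All variables whose mutual information we take have finitely many values. We use two standard facts: the data processing inequality, and the bound $I(W;Z,Z')\le I(W;Z)+I(W;Z')$ for $Z,Z'$ conditionally independent given $W$.

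**Lemma 5.1.** *Let $x$ be a finitely valued random point of $\mathcal X$, and let $M,\rho>0$. There is a finitely valued variable $Z$, generated from $x$ by a random map, such that the conditional covariance $\Sigma=\operatorname{Cov}(x\mid Z)$ satisfies*

$$I(x;Z)\le\frac M2\log(1+\rho^{-2}),\qquad\|\Sigma\|\le\frac{\operatorname{tr}\Sigma+\rho^2}{M}.$$

*Proof.* Let $\mu$ be the law of $x$. For a law $\nu$ on the support of $\mu$, let $V(\nu)\in[0,1]$ be the trace of its covariance, and put

$$J(\nu)=\mathrm{KL}(\nu\|\mu)+\frac M2\log\big(V(\nu)+\rho^2\big).$$

Among finite mixtures $\mu=\sum_ip_i\nu_i$ with $p_i>0$, choose one that minimizes $\sum_ip_iJ(\nu_i)$. A minimizer exists because the graph of $J$ has a compact convex hull. Let $Z$ be the mixture index. Then $I(x;Z)=\sum_ip_i\mathrm{KL}(\nu_i\|\mu)$, and comparison with the trivial mixture gives the first bound.

Let $\nu$ be a component, with mean $z$. Let $\tau$ be the largest eigenvalue of its covariance and $e$ a corresponding unit eigenvector. For small $|\theta|$, the measure $\nu_\theta=(1+\theta\langle e,x-z\rangle)\nu$ is a law. Since $\nu=(\nu_\theta+\nu_{-\theta})/2$, minimality implies that $J(\nu_\theta)$ has a nonnegative second derivative at zero.

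The relative entropy contributes $\tau$ to this derivative. The function $V(\nu_\theta)$ is an affine function of $\theta$ minus $\theta^2\tau^2$. The logarithmic term therefore contributes at most $-M\tau^2/(V(\nu)+\rho^2)$. This gives the second bound. □

**Lemma 5.2.** *Let $\sigma$ be a uniform sign vector, jointly distributed with $Z$. If a matrix $Q$ with $\|Q\|\le1$ and a vector $w$ are functions of $Z$, then*

$$\mathbb E\|Q\sigma\|^2\le4I(\sigma;Z)+2\,\mathbb E\|Q\|_F^2,\qquad
\mathbb E|\langle w,\sigma\rangle|\le\sqrt{(4I(\sigma;Z)+2)\,\mathbb E\|w\|^2}.$$

*Proof.* Fix $Q$, with singular values $s_i\le1$, and let $G$ be a standard Gaussian vector independent of $\sigma$. Then

$$\mathbb Ee^{\|Q\sigma\|^2/4}=\mathbb Ee^{\langle G,Q\sigma\rangle/\sqrt2}\le\mathbb Ee^{\|Q^TG\|^2/4}=\prod_i(1-s_i^2/2)^{-1/2}\le e^{\|Q\|_F^2/2}.$$

Apply the entropy inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^F$ with $\mu$ uniform and $\nu$ the conditional law of $\sigma$ given $Z$. Averaging over $Z$ gives the first bound. The second follows by taking $Q=w^T/\|w\|$, or $Q=0$ if $w=0$, and using Cauchy–Schwarz. □

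### 5.2. Half Samples

Let $K\ge2$, and fix $2K$ losses $h_k^+,h_k^-$, $k\in[K]$. A uniform $\sigma\in\{\pm1\}^K$ selects one loss from each pair. Put

$$H_\sigma=\frac1K\sum_kh_k^{\sigma_k},\qquad H=\frac{H_\sigma+H_{-\sigma}}2,\qquad\Delta_k=\frac{h_k^--h_k^+}2.$$

The function $H$ does not depend on $\sigma$. For a random point $x$, define

$$\Gamma(x):=\mathbb E[H(x)-H_\sigma(x)]=\frac1K\,\mathbb E\langle\sigma,\Delta(x)\rangle.$$

Suppose that the $2K$ scenarios are themselves drawn independently, and that $x$ is computed from the selected ones. The other $K$ scenarios are then independent of $x$, so

$$\mathbb E\,\bar h(x)=\mathbb E\,H_{-\sigma}(x)=\mathbb E\,H_\sigma(x)+2\,\mathbb E\,\Gamma(x). \tag{10}$$

In the next two lemmas the $2K$ losses are fixed.

**Lemma 5.3.** *Let $x$ be a finitely valued random point of $\mathcal X$, and put $\mathcal E=\mathbb EH(x)-\min_{\mathcal X}H$. Then*

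$$\Gamma(x)\le\frac{\mathcal E}2+C\Big(\frac{I(\sigma;x)}K+\frac{\log K}{\sqrt K}\Big).$$

*Proof.* Let $L$ be the least integer with $2^L\ge I(\sigma;x)+1$. Since $I(\sigma;x)\le K$, we have $L\le C\log K$. For $j=0,\dots,L$, apply Lemma 5.1 with $M=2^j$ and $\rho=1$. Generate the resulting variables $Z_j$ independently from $x$, and put $z_j=\mathbb E[x\mid Z_j]\in\mathcal X$. Then $I(x;Z_j)\le2^j$ and $\|\operatorname{Cov}(x\mid Z_j)\|\le2^{1-j}$.

Apply (3) at $z_j$, average over the $2K$ losses, and take expectations. The linear terms vanish, and we obtain

$$\frac{c_0}K\,\mathbb E\|\Delta(x)-\Delta(z_j)\|^2\le\mathbb E[H(x)-H(z_j)]+4C_02^{-j}\le\mathcal E+4C_02^{-j}.$$

The pair $(Z_{j-1},Z_j)$ has mutual information at most $2^{j+1}$ with $\sigma$. Lemma 5.2 therefore gives

$$|\Gamma(z_j)-\Gamma(z_{j-1})|\le C\sqrt{(2^j\mathcal E+1)/K}.$$

The same bound with $j=L$ holds for $|\Gamma(x)-\Gamma(z_L)|$, because $I(\sigma;x,Z_L)=I(\sigma;x)$. Since the losses are bounded, Lemma 5.2 also gives $|\Gamma(z_0)|\le C/\sqrt K$. Summing,

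$$\Gamma(x)\le C\sqrt{2^L\mathcal E/K}+C(L+1)/\sqrt K.$$

The arithmetic–geometric mean inequality completes the proof. □

**Lemma 5.4.** *Let $0<\lambda\le1$, and let $x=x(\sigma)$ minimize $\Phi_\sigma:=H_\sigma+\lambda\|\cdot\|^2$ over $\mathcal X$. For each nonempty $B\subseteq[K]$, there is a finitely valued random point $z_B\in\mathcal X$ such that:*

*(a) $I(\sigma_B;z_B\mid\sigma_{B^c})\le C\lambda^{-1}\log K$.*

*(b) Both $\lambda\,\mathbb E\|x-z_B\|^2$ and $\mathbb E[\Phi_\sigma(z_B)-\Phi_\sigma(x)]$ are at most $C|B|\log K/(\lambda K^2)$.*

*(c) $\mathbb EH(z_B)\le\mathbb EH(x)+\lambda$.*

*Proof.* Condition on $\sigma_{B^c}$ throughout. Apply Lemma 5.1 with $M=8C_0/\lambda$ and $\rho=1/K$, and let $z=z_B=\mathbb E[x\mid Z]$. This gives (a). Put $V=\mathbb E\|x-z\|^2+\rho^2\le2$, so that $\mathbb E\|\Sigma\|\le V/M$.

Apply (3) at $z$ to every $h_k^\pm$, with linear term $v_k^\pm$. Averaging over all $2K$ losses gives $\mathbb EH(x)\ge\mathbb EH(z)-2C_0V/M$. This proves (c).

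For (b), average over the selected losses only. Their negative quadratic terms are bounded by those of all $2K$ losses, so their expected contribution is at most $4C_0V/M=\lambda V/2$. Linear terms whose coefficients are functions of $Z$ have mean zero. Let $W$ be the matrix with columns $(v_k^+-v_k^-)/2$, $k\in B$. The penalty contributes $\lambda(V-\rho^2)$, and hence

$$\mathbb E[\Phi_\sigma(x)-\Phi_\sigma(z)]\ \ge\ \frac{\lambda V}2-\lambda\rho^2+\frac1K\,\mathbb E\langle W\sigma_B,x-z\rangle. \tag{11}$$

We have $\|W\|_F^2\le16|B|$. Define

$$A=WW^T+\frac{16|B|}M\,\mathrm{Id},\qquad Q=A^{-1/2}W.$$

These matrices are functions of $Z$, with $\|Q\|\le1$ and $\|Q\|_F^2\le M$. Lemma 5.2 gives $\mathbb E\|Q\sigma_B\|^2\le CM\log K$. Moreover,

$$\mathbb E\|A^{1/2}(x-z)\|^2=\mathbb E\operatorname{tr}(A\Sigma)\le32|B|V/M.$$

By Cauchy–Schwarz, the last term of (11) has absolute value at most

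$$\frac CK\sqrt{|B|\,V\log K}\ \le\ \frac{\lambda V}4+\frac{C^2|B|\log K}{\lambda K^2}.$$

Substituting into (11) yields

$$\frac{\lambda V}4+\mathbb E[\Phi_\sigma(z)-\Phi_\sigma(x)]\le\frac{C|B|\log K}{\lambda K^2}.$$

Both terms on the left are nonnegative, which proves (b). □

### 5.3. The Quadratic Penalty

**Theorem 5.1.** *Assume (A1)–(A3), in any dimension. Let $K\ge2$ and $0<\lambda\le1$, and let $\hat x$ be a global minimizer of $h_K+\lambda\|\cdot\|^2$. Then*

$$\mathbb E\,\bar h(\hat x)-\phi^*\le C\Big(\lambda+\frac{\log^2K}{\lambda^{3/2}K}\Big).$$

*For $\lambda=K^{-2/5}(\log K)^{4/5}$, the expected gap is $O(K^{-2/5}(\log K)^{4/5})$.*

*Proof.* Fix the $2K$ losses, and let $x(\sigma)$ be the solution for the selected half. Split $[K]$ recursively into nearly equal halves until all blocks are singletons. The parent $B'$ of a block $B$ satisfies $|B'|\le3|B|$.

For each block with at least two elements, take $z_B$ from Lemma 5.4. Generate these points independently given $\sigma$. For singletons take $z_B=x$, which also satisfies the conclusions of that lemma. Telescoping along the blocks that contain each index gives

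$$K\Gamma(x)=K\Gamma(z_{[K]})+\sum_{B\ne[K]}\mathbb E\sum_{k\in B}\sigma_k\big(\Delta_k(z_B)-\Delta_k(z_{B'})\big). \tag{12}$$

Conditional independence and the chain rule give

$$I(\sigma_B;z_B,z_{B'}\mid\sigma_{B^c})\le I(\sigma_B;z_B\mid\sigma_{B^c})+I(\sigma_{B'};z_{B'}\mid\sigma_{(B')^c})\le\frac{C\log K}\lambda.$$

By Lemma 5.4(b),
$$\mathbb E\|z_B-z_{B'}\|^2\le \frac{C|B|\log K}{(\lambda K)^2}.$$
Each $\Delta_k$ is 4-Lipschitz. Apply Lemma 5.2 given $\sigma_{B^c}$, and then Cauchy–Schwarz over $\sigma_{B^c}$. The term of (12) belonging to $B$ is at most $C|B|\log K/(\lambda^{3/2}K)$. The sizes of these blocks sum to at most $K\lceil\log_2K\rceil$, so

$$\Gamma(x)\le\Gamma(z_{[K]})+\frac{C\log^2K}{\lambda^{3/2}K}. \tag{13}$$

Comparing $x$ with a minimizer of $H$ shows that $\mathbb EH_\sigma(x)\le\min H+\lambda$. With Lemma 5.4(c), this gives $\mathbb EH(z_{[K]})-\min H\le\Gamma(x)+2\lambda$. Lemmas 5.3 and 5.4(a) now imply

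$$\Gamma(z_{[K]})\le\frac{\Gamma(x)}2+\lambda+C\Big(\frac{\log K}{\lambda K}+\frac{\log K}{\sqrt K}\Big).$$

Insert this into (13), and use $\log K/\sqrt K\le\lambda+\log^2K/(\lambda K)$. We obtain
$$\Gamma(x)\le C\Big(\lambda+\frac{\log^2K}{\lambda^{3/2}K}\Big).$$

Finally, draw the $2K$ scenarios at random. Comparison with a minimizer of $\bar h$ gives $\mathbb EH_\sigma(x)\le\phi^*+\lambda$. The theorem follows from (10). □

## 6. Recovering the Exponent 1/2

The lower bound of Section 4 applies neither to the optimal value nor to general estimators.

**Theorem 6.1.** *Assume (A1)–(A3), in any dimension, and let $K\ge2$.*

*(a) The SAA optimal value satisfies $\mathbb E|\hat\phi_K-\phi^*|\le C\log K/\sqrt K$.*

*(b) There is an estimator $\tilde x$, using $K$ scenarios, with $\mathbb E\,\bar h(\tilde x)-\phi^*\le C\log K/\sqrt K$.*

*Proof.* Let $x^*$ minimize $\bar h$.

(a) Take $\lambda=K^{-1/2}$ and $z=z_{[K]}$ in Lemma 5.4. Its part (b) gives
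$$\mathbb EH_\sigma(z)\le\mathbb E\min H_\sigma+C\log K/\sqrt K.$$
Its part (a), together with Lemma 5.3, gives

$$\mathbb EH_\sigma(z)=\mathbb EH(z)-\Gamma(z)\ge\min H-C\log K/\sqrt K.$$

Averaging over the $2K$ scenarios, we find $\mathbb E\hat\phi_K\ge\mathbb E\hat\phi_{2K}-C\log K/\sqrt K$.

For each fixed instance, $\mathbb E\hat\phi_K\to\phi^*$ by the uniform law of large numbers. Summing over the sample sizes $K,2K,4K,\dots$ therefore gives $\phi^*-\mathbb E\hat\phi_K\le C\log K/\sqrt K$. The claim follows from

$$|\hat\phi_K-\phi^*|\le\big(h_K(x^*)-\hat\phi_K\big)+|h_K(x^*)-\phi^*|.$$

(b) We may assume that $K$ is large. The estimator builds a list of candidates from part of the sample and runs SAA on that list with the rest. The list enumerates the positions of a few corrections, as in Ben-David et al. (2009).

*Building the list.* Take a batch of $T$ scenarios and a fixed starting point $z_1\in\mathcal X$. Put $\eta=T^{-1/2}$ and $\tau=\sqrt{8\eta}$. At step $j$, let $v,a,b$ be the vectors of Lemma 3.1 for $z_j$ and $\omega_j$. An *ordinary step* projects $z_j-\eta v$ onto $\mathcal X$. A *correction* projects one of the four points $z_j\pm\tau a$, $z_j\pm\tau b$.

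For the analysis, consider the path that corrects exactly when $|\langle a,z_j-x^*\rangle|$ or $|\langle b,z_j-x^*\rangle|$ exceeds $\tau$. With the appropriate vector and sign, a correction lowers $\|z_j-x^*\|^2$ by at least $\tau^2$. If this path makes $U$ corrections, telescoping the squared distances gives

$$\tau^2U+2\eta\sum_{\text{ordinary }j}\langle v,z_j-x^*\rangle\le4+16\eta^2T=20.$$

By (3), $h(z_j,\omega_j)-h(x^*,\omega_j)$ is at most $\langle v,z_j-x^*\rangle+2C_0\tau^2$ at an ordinary step. It is at most $3$ at a correction. Since $z_j$ is independent of $\omega_j$,

$$\mathbb E\Big[U+\sum_{j=1}^T\big(\bar h(z_j)-\phi^*\big)\Big]\le C_1\sqrt T,\qquad C_1=10+16C_0.$$

All terms are nonnegative. With probability at least $1/2$, we thus have $U\le2C_1\sqrt T$ and some $z_j$ has gap at most $2C_1/\sqrt T$.

Use $\lceil\log_2K\rceil$ disjoint batches of size $T=\lfloor K/(2\lceil\log_2K\rceil)\rfloor$. Let $\mathcal L$ contain the points $z_1,\dots,z_T$ of every path with at most $2C_1\sqrt T$ corrections, in every batch. Forming $\mathcal L$ does not require $x^*$. Each batch has at most $(1+4T)^{2C_1\sqrt T}$ such paths, so $\log|\mathcal L|\le C\sqrt K\log K$. If $z^\circ$ minimizes $\bar h$ over $\mathcal L$, then

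$$\mathbb E\,\bar h(z^\circ)-\phi^*\le2C_1/\sqrt T+3/K\le C\log K/\sqrt K. \tag{14}$$

*Choosing from the list.* Let $\tilde x$ minimize over $\mathcal L$ the average of the remaining losses, of which there are at least $K/2$. Condition on $\mathcal L$, and use Section 5.2 with this sample size. Then $I(\sigma;\tilde x)\le\log|\mathcal L|$ and $\mathbb EH_\sigma(\tilde x)\le H(z^\circ)$. Lemma 5.3, rearranged, gives

$$\Gamma(\tilde x)\le H(z^\circ)-\min_{\mathcal X}H+C\log K/\sqrt K.$$

By (10) and part (a), the conditional expected gap of $\tilde x$ is at most $3(\bar h(z^\circ)-\phi^*)+C\log K/\sqrt K$. Now apply (14). □

## 7. Concluding Remarks

Under (A1)–(A3), the square-root rate of Dey et al. (2024) holds uniformly in the dimension for the optimal value, up to a logarithm. For solutions of penalized SAA, the best dimension-free exponent is $2/5$. This does not contradict their limit theorem, because our hard instance changes with $K$.

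A factor of $\log K$ separates Theorems 4.1 and 5.1. We have not optimized the constants or the dimension $K^{23}$, and the lower bound makes no claim about the moderate sizes in their experiments. It also does not cover random or sample-dependent penalties, apart from the choice of weight in Corollary 4.1. The estimator of Theorem 6.1 enumerates a list of superpolynomial size. It remains open whether a simple sample-dependent change to (2) attains the exponent $1/2$.

## Appendix A. Proofs

*Proof of Lemma 3.1.* A 1-Lipschitz convex function on $\mathcal X$ extends to one on $\mathbb R^n$. It therefore has a subgradient of norm at most one at every point of $\mathcal X$. Choose such subgradients or supergradients $a$ of $f$ and $b$ of $g$ at $z$, as the model requires. Put

$$r_1=|f(x)-f(z)-\langle a,x-z\rangle|,\qquad r_2=|g(x)-g(z)-\langle b,x-z\rangle|.$$

Both are at most $4$. Let $r=r_1+r_2$ and $q=\langle a,x-z\rangle^2+\langle b,x-z\rangle^2$.

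Let $\gamma=f(z)/g(z)\in[1/3,3]$ and $v=\pm(a-\gamma b)/g(z)$, with the plus sign in the convex model. Then $\|v\|\le4$, and $\ell:=g(z)\langle v,x-z\rangle$ satisfies $\ell^2\le10q$. In both models,

$$h(x)-h(z)=\frac{\ell+r_1+\gamma r_2}{g(x)}\ \ge\ \frac{\ell}{g(z)}-|\ell|(\sqrt q+r_2)+\frac r9.$$

We have $|\ell|\sqrt q\le4q$ and $|\ell|r_2\le18\ell^2+r_2^2/72\le180q+r/18$. Hence

$$h(x)-h(z)\ge\langle v,x-z\rangle-184q+r/18.$$

The same identity gives $(h(x)-h(z))^2\le(|\ell|+3r)^2\le20q+144r$. Thus (3) holds with $C_0=185$ and $c_0=1/2592$. □

*Proof of Lemma 4.1.* The conjugate $R^*(v)=\max_{x\in\mathbb B^n}\{\langle v,x\rangle-R(x)\}$ is finite, convex and 1-Lipschitz. Let $\varphi(\kappa)$ be the mean of $R^*(\kappa u)$ over the unit sphere. This function is even, convex and 1-Lipschitz. Its slopes on $[0,\infty)$ are therefore nondecreasing and lie in $[0,1]$.

Let $L=\lceil8/\zeta\rceil$ and $\delta=\kappa_0/L$. At one of the $L$ points $\kappa=\kappa_0+j\delta$, $j\in[L]$, the slopes

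$$t^-=\frac{\varphi(\kappa)-\varphi(\kappa-\delta)}\delta,\qquad t=\frac{\varphi(\kappa+\delta)-\varphi(\kappa)}\delta$$

differ by at most $1/L\le\zeta/8$. Fix this $\kappa$. Put $r=\varphi(\kappa)$ and $\eta=\kappa_0\zeta^2/100$.

Lévy's inequality states that a 1-Lipschitz function on the unit sphere of $\mathbb R^n$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-cn\varepsilon^2}$ (Vershynin, 2018, Theorem 5.1.4). Take an $(\eta/4)$-net of the unit sphere of an $N$-dimensional subspace, with at most $(9/\eta)^N$ points, and rotate it uniformly at random. For $\kappa'\in\{\kappa-\delta,\kappa,\kappa+\delta\}$, the function $u\mapsto R^*(\kappa'u)$ is 2-Lipschitz. Since $n\ge CN\eta^{-3}$, a union bound produces a subspace $E$ such that

$$|R^*(\kappa'u)-\varphi(\kappa')|\le\eta$$

for all three values of $\kappa'$ and all unit vectors $u\in E$.

Part (a) follows from $R(x)\ge\kappa\langle u,x\rangle-R^*(\kappa u)$, with $u$ in the direction of $\Pi x$.

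For (b), put $y=\Pi x_u$. The point $x_u$ is a subgradient of $R^*$ at $\kappa u$. Hence, for every unit vector $u'\in E$,

$$\langle\kappa'u'-\kappa u,y\rangle\le\varphi(\kappa')-\varphi(\kappa)+2\eta.$$

Taking $u'=u$ and $\kappa'=\kappa\pm\delta$ gives
$$t^--2\eta/\delta\le\langle u,y\rangle\le t+2\eta/\delta,$$
so $|\langle u,y\rangle-t|\le\zeta/2$.

Taking $\kappa'=\kappa$ and $u'$ in the direction of $y$ gives $\|y\|-\langle u,y\rangle\le\zeta^2/50$. Since $\|y\|\le1$, the component of $y$ orthogonal to $u$ has norm at most $\zeta/5$. Thus $\|y-tu\|\le\zeta$. Finally,

$$R(x_u)=\kappa\langle u,y\rangle-R^*(\kappa u)\le\kappa t+\zeta/2-r+\eta\le\kappa t-r+\zeta.\qquad\square$$
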